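\documentclass[a4paper]{amsart}

\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The structure theorem for Barron functions]{A short proof of the structure theorem for Barron functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the structure theorem of E and Wojtowytsch: an infinitely wide two-layer ReLU network with finite path-norm is the sum of a $C^1$-function and countably many functions which are each singular along one affine subspace. The decomposition is read off from a single countable set of points in data space. The proof needs neither a successive stratification of the parameter measure nor an induction on the dimension.

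We further show that the singularities of the summands cannot cancel, so that the singular set of a Barron function is exactly a countable union of affine subspaces.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $\sigma(z)=\max\{z,0\}$ be the rectified linear unit (ReLU). A {\em Barron function} on $\R^d$ is a superposition of neurons
\begin{equation}\label{eq representation}
f_\mu(x)=\int_{S^d}\sigma(w^Tx+b)\,\mu(\d w\otimes\d b),
\end{equation}
where $\mu$ is a finite signed measure on the unit sphere $S^d\subseteq\R^{d+1}$. Finitely supported measures correspond to ordinary two-layer networks. The name refers to the approximation theorem of Barron \cite{barron}. The space $\B$ of these functions was studied by Bach \cite{bach} and by E, Ma and Wu \cite{emw}, and a closely related space was characterized through the Radon transform in \cite{owss}.

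A finite network is differentiable outside finitely many hyperplanes. The integral \eqref{eq representation} may involve uncountably many hyperplanes, and one might expect them to combine into a curved or fractal singularity. E and Wojtowytsch showed that this does not happen. By their structure theorem \cite[Theorem 5.9]{ew}, $f_\mu$ splits into a $C^1$-function and countably many terms, each of which is singular along one affine subspace and constant in the directions parallel to it. The theorem has been applied to radial functions \cite{bump} and discussed in the context of elliptic regularity \cite{elliptic}, and a two-dimensional refinement for functions with square-integrable Hessian away from a fold is given in \cite[Theorem 2]{rw}. Related results for piecewise linear functions can be found in \cite{owss,mccarty}.

The accounts \cite{bump,elliptic,rw} quote the theorem from \cite{ew}, which contains the only earlier proof known to us. That proof rests on a differentiability criterion and two nested recursions. The inner one removes from $\mu$ its atoms, then its parts on circles, then those on two-dimensional spheres and so on, with a counting argument in every round. (A similar count of the subspaces charged by a measure appears in \cite{klartag}.) The outer one is an induction on $d$, in which every piece is regarded as a Barron function of fewer variables and is decomposed again.

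In this article, we replace both recursions by one maximization. Given a countable set $D\subseteq\R^d$, we label each neuron by the affine hull of the points of $D$ at which $w^Tx+b$ vanishes. There are only countably many labels. We choose $D$ so that the average dimension of the label is maximal, and group the neurons by label. These groups are the desired summands, and the label of each non-affine summand is its singular set. The only analytic tool is the dominated convergence theorem.

Some ingredients are borrowed. The idea of splitting $\mu$ along subspaces and the differentiability criterion, which we reprove, come from \cite{ew}. Optimizing the integral of a dimension over a class which is closed under countable operations is a variant of the usual construction of an essential supremum. Alberti and Marchese use it to define the decomposability bundle of a measure \cite[Section 2]{am}. A countable set to which any one further point almost surely adds nothing also occurs in Doob's construction of separable processes \cite[Chapter II]{doob}. Our contribution is the labelling of neurons by test points, which makes this device yield the whole structure theorem at once.

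Section \ref{section structure} contains the complete proof of the theorem. In Section \ref{section singular}, we go beyond it by determining the singular set of $f_\mu$ itself, and we recover the main applications given in \cite{ew}.

\subsection{Notation}
We identify a parameter $\theta=(w,b)\in S^d$ with the affine function $\theta(x)=w^Tx+b$ and set
\[
Z_x=\{\theta\in S^d:\theta(x)=0\}\qquad\text{for }x\in\R^d.
\]
The sphere $S^d$ may be taken with respect to any norm. If $T$ is an affine map into $\R^d$, then $f_\mu\circ T$ is again a Barron function: by the homogeneity of $\sigma$, we can normalize the non-zero parameters $\theta\circ T$ and absorb their bounded norms into the measure.

Measures are finite, signed and Borel. We write $|\mu|$ for the total variation measure and $\|\mu\|=|\mu|(S^d)$, and we call $\mu$ concentrated on $E$ if $|\mu|(S^d\setminus E)=0$. A {\em flat} is an affine subspace of $\R^d$. The empty set counts as a flat of dimension $-1$, and $\aff$ denotes the affine hull. Countable families may be finite or empty. The {\em singular set} $\Sigma_f$ consists of the points at which $f$ is not differentiable.

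\section{Structure of Barron functions}\label{section structure}

\subsection{Differentiability at a point}
The behaviour of $f_\mu$ at $x$ is easy to describe if $Z_x$ carries none of the mass of $\mu$, or all of it. For the first case, compare \cite[Lemma 5.7 and Corollary 5.8]{ew}.

\begin{lemma}\label{lemma point}
Let $\mu$ be a measure on $S^d$.
\begin{enumerate}
\item If $|\mu|(Z_x)=0$, then $f_\mu$ is differentiable at $x$. If $|\mu|(Z_x)=0$ for all $x$ in an open set $U$, then $f_\mu\in C^1(U)$.
\item If $\mu$ is concentrated on $Z_x$ and $f_\mu$ is not affine, then $f_\mu$ is not differentiable at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Claim 1.} The function $y\mapsto\sigma(\theta(y))$ is $|w|$-Lipschitz, and it is affine near $x$ if $\theta\notin Z_x$. By dominated convergence, $f_\mu$ is differentiable at $x$ with
\[
\nabla f_\mu(x)=\int_{S^d}1_{\{\theta(x)>0\}}\,w\,\mu(\d\theta).
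\]
This integrand is bounded, and for $\theta\notin Z_x$ it is constant near $x$. Dominated convergence therefore also gives the continuity of $\nabla f_\mu$ on $U$.

{\bf Claim 2.} Here $f_\mu(x+v)=\int\sigma(w^Tv)\,\mu(\d\theta)$ is positively one-homogeneous in $v$. If $f_\mu$ were differentiable at $x$, we would have $f_\mu(x+v)=\lim_{t\searrow0}t^{-1}f_\mu(x+tv)=\nabla f_\mu(x)^Tv$ for all $v\in\R^d$.
\end{proof}

\subsection{The structure theorem}
We now cut $\mu$ into pieces such that for every piece and every point, $Z_x$ carries none of the mass or all of it.

\begin{theorem}[E and Wojtowytsch]\label{theorem structure}
Let $\mu$ be a measure on $S^d$. There is a countable Borel partition of $S^d$ such that the restrictions $\mu_0,\mu_1,\dots$ of $\mu$ to its parts satisfy
\begin{equation}\label{eq sums}
\mu=\sum_{i\geq0}\mu_i,\qquad\|\mu\|=\sum_{i\geq0}\|\mu_i\|,\qquad f_\mu=\sum_{i\geq0}f_{\mu_i}
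\end{equation}
and have the following properties.
\begin{enumerate}
\item $f_{\mu_0}\in C^1(\R^d)$.
\item For $i\geq1$, there are a point $x_i\in\R^d$ and a linear subspace $V_i\subseteq\R^d$ of dimension $1\leq k_i\leq d$ such that $\mu_i$ is supported on the intersection of $S^d$ with the $k_i$-dimensional space
\[
W_i=\{(w,-w^Tx_i):w\in V_i\}\subseteq\R^{d+1}.
\]
\item For $i\geq 1$, we have $f_{\mu_i}(x)=g_i\big(P_i(x-x_i)\big)$, where $P_i$ is the orthogonal projection onto $V_i$ and $g_i$ is a positively one-homogeneous Barron function on $V_i$ which is $C^1$ on $V_i\setminus\{0\}$. In particular, $f_{\mu_i}$ is constant in the directions of $V_i^\perp$.
\item For $i\geq1$, the singular set of $f_{\mu_i}$ is the $(d-k_i)$-dimensional flat $A_i=x_i+V_i^\perp$. These flats are pairwise distinct.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Step 1. Test points.} For a countable set $D\subseteq\R^d$, define
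\[
A_D(\theta)=\aff\{x\in D:\theta(x)=0\},\qquad\Phi(D)=\int_{S^d}\dim A_D(\theta)\,|\mu|(\d\theta).
\]
Among the countably many flats spanned by finite subsets of $D$, the flat $A_D(\theta)$ is the largest on which $\theta$ vanishes. Vanishing on a given flat is a closed condition on $\theta$, so the level sets of $A_D$ form a countable Borel partition of $S^d$, and $\Phi$ is well-defined. Since $\Phi$ is bounded and non-decreasing under inclusion, the union of a maximizing sequence of countable sets is a maximizer. Fix a maximizer $D$, and let $\mu_A$ be the restriction of $\mu$ to $E_A=\{\theta:A_D(\theta)=A\}$.

{\bf Step 2. All or nothing.} We claim that
\begin{equation}\label{eq dichotomy}
\mu_A\text{ is concentrated on }Z_x\ \text{ if }x\in A,\qquad\quad|\mu_A|(Z_x)=0\ \text{ if }x\notin A.
\end{equation}
The first statement holds because every $\theta\in E_A$ vanishes on $A$. If $x\notin A$, adding $x$ to $D$ raises $\dim A_D(\theta)$ by one for every $\theta\in E_A\cap Z_x$ and lowers it for no $\theta$. Hence
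\[
|\mu_A|(Z_x)\leq\Phi(D\cup\{x\})-\Phi(D)=0.
\]
By \eqref{eq dichotomy} and Lemma \ref{lemma point}, the function $f_{\mu_A}$ is $C^1$ on $\R^d\setminus A$, and it is either affine or has singular set exactly $A$.

{\bf Step 3. Conclusion.} Let $A_1,A_2,\dots$ be the non-empty flats $A$ for which $f_{\mu_A}$ is not affine. Set $\mu_i=\mu_{A_i}$, and let $\mu_0$ be the restriction of $\mu$ to the complement of $\bigcup_iE_{A_i}$. Then \eqref{eq sums} holds by countable additivity. The function $f_{\mu_0}$ is the sum of the $C^1$-function $f_{\mu_\emptyset}$ and a pointwise convergent series of affine functions, which is affine. This proves (1).

Write $A_i=x_i+V_i^\perp$, so that (4) follows from Step 2. We have $V_i\neq\{0\}$ because no $\theta\in S^d$ vanishes on all of $\R^d$. A parameter $(w,b)$ vanishes on $A_i$ if and only if $w\in V_i$ and $b=-w^Tx_i$. This gives (2), and it gives (3) with $g_i(z)=f_{\mu_i}(x_i+z)=\int\sigma(w^Tz)\,\mu_i(\d\theta)$ for $z\in V_i$.
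\end{proof}

\begin{remark}
Theorem \ref{theorem structure} is \cite[Theorem 5.9]{ew}, with separate names for the space $W_i$ of parameters and its projection $V_i$ to data space, and with one index corrected. The range $0\leq k_i\leq d-1$ printed there fits the dimension of the sphere $S^d\cap W_i$, which is $k_i-1$ in our notation. It does not fit the codimension of the singular set, as $f(x)=\sigma(x)$ shows for $d=1$. The later statements of the theorem in \cite[Section 2]{bump}, \cite[Section 2.2]{elliptic} and \cite[Section 2]{rw} use the range $1\leq k_i\leq d$ and specify that `smooth' means $C^1$, as we do.
\end{remark}

\begin{example}\label{example cone}
The function $f(x)=|x_1|-\sqrt{x_1^2+x_2^2}$ on $\R^2$ is represented by two atoms at $\pm(e_1,0)$ and a negative multiple of the uniform measure on the circle $Z_0$ in the Euclidean sphere. The set $D=\{0,e_2\}$ is a maximizer. It labels the two atoms by the line $\{x_1=0\}$ and all other parameters in $Z_0$ by the point $\{0\}$, and so it separates the two terms of $f$.
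\end{example}

\section{Singularities of Barron functions}\label{section singular}

\subsection{Singular set}
Theorem \ref{theorem structure} describes the singularities of the individual summands. Property \eqref{eq dichotomy} also determines those of the sum.

\begin{corollary}\label{corollary singular}
For the flats $A_i$ constructed above, $\Sigma_{f_\mu}=\bigcup_{i\geq1}A_i$.
\end{corollary}

\begin{proof}
For a set $I$ of positive indices, let $f_I$ be the Barron function of the measure $\sum_{i\in I}\mu_i$. By \eqref{eq dichotomy} and Lemma \ref{lemma point}(1), $f_I$ is differentiable at every point outside $\bigcup_{i\in I}A_i$.

Fix $x\in\R^d$ and take $I=\{i\geq 1:x\in A_i\}$. Then $f_\mu-f_I=f_{\mu_0}+f_{I^c}$ is differentiable at $x$. In particular, $x\notin\Sigma_{f_\mu}$ if $I$ is empty.

Otherwise, choose $j\in I$ such that $\dim A_j$ is maximal. Since the flats are distinct, each $A_i$ with $i\in I\setminus\{j\}$ meets $A_j$ in a flat of dimension less than $\dim A_j$. Countably many such flats cannot cover $A_j$, so some $y\in A_j$ lies in none of them. At $y$, the function $f_{I\setminus\{j\}}$ is differentiable and $f_{\mu_j}$ is not. Thus $f_I$ is not affine. Its measure is concentrated on $Z_x$, so $f_I$ is singular at $x$ by Lemma \ref{lemma point}(2), and so is $f_\mu$.
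\end{proof}

\begin{remark}
In every open set which it meets, the singular set of a Barron function has integer Hausdorff dimension between $0$ and $d-1$.
\end{remark}

\begin{remark}
The inclusion $\Sigma_{f_\mu}\subseteq\bigcup_iA_i$ is stated in \cite[Remark 5.10]{ew}, while equality appears there only as a heuristic in the introduction. In \cite[Remark 5.11]{ew}, the function of Example \ref{example cone} is proposed as a case in which singularities cancel at the origin. However, $f(0,t)=-|t|$, so the origin is singular and $\Sigma_f$ is the whole line $\{x_1=0\}$.
\end{remark}

\begin{corollary}\label{corollary flat}
Let $f\in\B$ and let $U\subseteq\R^d$ be open. If $M=\Sigma_f\cap U$ is a non-empty connected embedded $C^1$-submanifold of dimension $k$, then $M=A\cap U$ for a $k$-dimensional flat $A$.
\end{corollary}

\begin{proof}
By Corollary \ref{corollary singular}, $M$ is the countable union of the sets $A_i\cap U$. Comparing Hausdorff dimensions, we find $i$ such that $A_i\cap U\neq\emptyset$ and $\dim A_i=k$. The set $A_i\cap U$ is open in $M$ by the inverse function theorem, and it is closed in $M$ because it equals $A_i\cap M$. Hence it is all of $M$.
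\end{proof}

\subsection{Applications of the structure theorem}
We begin with the result of \cite[Theorem 5.18]{ew} on changes of variables. The assumption $d\geq2$ is implicit in the original proof, which uses two coordinate directions.

\begin{theorem}
Let $d\geq2$ and let $\psi:\R^d\to\R^d$ be a $C^1$-diffeomorphism. Then $f\circ\psi\in\B$ for all $f\in\B$ if and only if $\psi$ is affine.
\end{theorem}

\begin{proof}
We have already noted that affine maps preserve $\B$. Conversely, assume that $\psi$ preserves $\B$ and let $H=\{\theta=0\}$ be a hyperplane. The singular set of the Barron function $\sigma\circ\theta\circ\psi$ is the connected $C^1$-hypersurface $\psi^{-1}(H)$, which is a hyperplane by Corollary \ref{corollary flat}. Every line $L$ is an intersection of hyperplanes, so $\psi^{-1}(L)$ is a flat. Being diffeomorphic to $L$, it is a line. By the fundamental theorem of affine geometry \cite[Section 2.6]{berger}, a bijection of $\R^d$ with $d\geq2$ which maps lines onto lines is affine.
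\end{proof}

Finally, we recover the examples of \cite[Remarks 5.14--5.16]{ew}.

\begin{example}
Let $M\subseteq\R^d$ be a closed subset which is a connected $C^2$-submanifold of dimension at most $d-1$. Within a tubular neighbourhood of $M$, the singular set of $\dist(\cdot,M)$ is $M$. By Corollary \ref{corollary flat}, the distance function does not agree with a Barron function near $M$ unless $M$ is a flat.
\end{example}

\begin{example}
Neither $\sigma(x_1)\,\sigma(x_2)$ for $d\geq2$ nor $\max\{x_1,\dots,x_d\}$ for $d\geq3$ agrees with a Barron function on $(-1,1)^d$. In a suitable small ball, the singular set coincides with the hyperplane $\{x_1=0\}$ or $\{x_1=x_2\}$ respectively. By Corollary \ref{corollary singular}, this hyperplane would have to be one of the flats $A_i$, and hence be singular throughout. But in both cases, it contains points of the cube at which the function is differentiable.
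\end{example}

\end{document}
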